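# Optimal Rates for Private Vertical Federated Learning with a Hidden Server Model of Unbounded Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning (VFL) with a trusted server, only what reaches the devices must be private. The server's own model, the *head*, is never sent. The DPZV method of Zhang et al. trains the head without noise, yet its stated error bound grows with the total number of parameters. We ask how good a bound can be if neither the error nor the number of loss queries may depend on the size of the head.

Let $D$ be the number of records, $\epsilon$ the privacy budget, $N=\epsilon D$, and $d_1$ the number of device parameters. For smooth nonconvex losses, we prove that the squared gradient norm is $\Omega(\min\{(d_1/N)^{2/3},\,1/\ln N\})$ once $d_1\gtrsim\ln N$. Both terms are sharp. For polylogarithmic $d_1$, a protocol based on the Borsuk–Ulam theorem attains $\tilde O(N^{-2/3})$. For $d_1$ between $N$ and almost $N^2$, gradient descent stopped after $O(\ln N)$ steps attains $O(1/\ln N)$. A hidden head of unbounded size therefore permits a polynomial rate for small device models, but only a logarithmic rate for large ones.

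## I. Introduction

VFL splits a model among several parties. Devices map their features to embeddings, and a server applies its head to these embeddings and compares the result with the labels. Feedback from the server can leak the labels, so it is commonly protected by differential privacy (DP).

### A. VFL with a Hidden Head

Zhang et al. [1] trust the server and protect only the downlink. Their method, DPZV, adds scalar Gaussian noise to the feedback and updates the head without noise. Under $\mu$-Gaussian DP, they state a squared gradient norm of $O(\sqrt d/(D\mu))$, where $d$ includes the $d_0$ parameters of the head.

Since the head is neither released nor perturbed, the dependence on $d_0$ looks removable. Removing it would matter most when weak devices share a large server model. In bilevel optimization, an unreleased strongly convex block is indeed known to cost nothing in dimension [2]. This raises our question:

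> ***What is the best privacy–utility tradeoff that holds for nonconvex heads of every size?***

### B. Summary of Contributions

- **A lower bound.** Consider any private protocol with $Q$ value or gradient queries. Once $d_0\gtrsim N^2\ln(NQ)$ and $d_1\gtrsim\ln N$, its error is $\Omega(\min\{(d_1/N)^{2/3},1/\ln N\})$. Hence no query-efficient method attains the rate of [1] with $d_1$ in place of $d$ (Sec. VI).
- **A matching protocol for small devices.** We attain $O((d_1^2\ln N/N)^{2/3})$ under pure DP, for every $d_0$. The number of queries is exponentially large but independent of $d_0$ (Secs. IV and V).
- **A matching protocol for large devices.** Early stopping matches the term $1/\ln N$ up to a constant. Thus the exponential growth of sensitivity in nonconvex gradient descent reflects a real obstruction (Secs. V and VI).

No proof below uses a result of [1].

## II. Related Work

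### A. Private Optimization with Unreleased Parameters

When all $d$ parameters are released, Arora et al. [3] bound the squared gradient norm between $\Omega(d/N^2)$ and $\tilde O((\sqrt d/N)^{4/3})$, for $d\lesssim N^2$. Applied to the device block, their lower bound gives $\Omega(d_1/N^2)$. This is the best earlier lower bound we know for our setting. We raise it from about $N^{-2}$ to $N^{-2/3}$ for small devices, and from $1/N$ to $1/\ln N$ at $d_1=N$.

The closest upper bounds concern bilevel optimization. Kornowski's rate [4] depends on the inner dimension. Lowy and Liu [2] remove this dependence by solving a strongly convex inner problem without noise. Ghazi et al. [5] obtain dimension-free rates under label privacy, at a cost that depends on the size of the label domain. Annamalai [6] shows that hiding the *iterates* of DP-SGD need not amplify privacy. We hide *coordinates* and allow any algorithm.

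### B. Black-Box Privacy and Lower-Bound Techniques

Our depth score follows the shifted inverse mechanism [7] and its black-box versions [8], [9], which release real-valued statistics. Center points were used for privacy in [10]. To show that a deep vector exists, we adapt the proof idea of Karasev's topological central point theorem [11]. The sensitivity recursion for gradient descent is standard [12].

Our lower bound ends with a tracing argument, as in fingerprinting codes [13]. Chains of hidden directions and the squashing map come from Carmon et al. [14]. The new element is a smooth loss that performs the tracing itself, while its gradients reveal nothing about people outside the dataset.

## III. Preliminaries

### A. System Model

Write $x=(v,w)$, with head $v\in\mathbb R^{d_0}$ and stacked device parameters $w\in\mathbb R^{d_1}$. The objective is
$$F(x)=\frac1D\sum_{i=1}^D f(x;\xi_i).$$

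**Assumption III.1.** For every record $\xi$, the function $f(\cdot;\xi)$ is 1-Lipschitz, has a 1-Lipschitz gradient, and satisfies $f(0;\xi)-\inf_x f(x;\xi)\le1$.

**Definition III.2.** A *$Q$-query protocol* reads all records and makes at most $Q$ adaptive queries $(x,\xi)\mapsto(f(x;\xi),\nabla f(x;\xi))$ at arguments of its choice. It then outputs $\hat x=(\hat v,\hat w)$. It is *$(\epsilon,\delta)$-private* if, for every loss satisfying Assumption III.1, $\hat w$ alone is $(\epsilon,\delta)$-DP under replacement of one record. Its *error* is the supremum of $\mathbb E\|\nabla F(\hat x)\|^2$ over such losses and all datasets.

Full access to the records is consistent with the trusted server and unprotected uplink of [1].

The *head-independent rate* $\mathcal R$ is the infimum of the errors that private protocols can guarantee for all $d_0$ and all record spaces, using one finite query budget $Q=Q(D,d_1,\epsilon,\delta)$. Throughout,
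$$\epsilon\le1,\qquad \delta\le\frac1{10D},\qquad N=\epsilon D\ge3.$$

### B. Tools

**Result III.3 (Gaussian mechanism [15]).** Suppose message $t$ has $\ell_2$-sensitivity $\Delta_t$ given the earlier messages and receives $\mathcal N(0,\sigma^2I)$ noise. The transcript is $\mu$-Gaussian DP ($\mu$-GDP) with $\mu^2=\sum_t\Delta_t^2/\sigma^2$. In our parameter range, $\mu=\epsilon/(2\sqrt{\ln(1/\delta)})$ implies $(\epsilon,\delta)$-DP.

**Result III.4 (Exponential mechanism [16]).** If a score on a fixed finite set has sensitivity 1, then sampling with probability proportional to $\exp(\epsilon\cdot\text{score}/2)$ is $(\epsilon,0)$-DP.

**Result III.5 (Borsuk–Ulam [17]).** Every continuous odd map from the sphere $\mathbb S^r\subset\mathbb R^{r+1}$ to $\mathbb R^{r'}$, with $r'\le r$, has a zero.

### C. Challenges and Motivation

With the head fixed, one record changes a gradient by at most $2/D$. But a head trained without noise also depends on that record, and it affects the gradient of every other record. This indirect effect can double at each step. Adding noise to the head controls it, but brings back $d_0$. A lower bound must rule out every other remedy, including running many trajectories and choosing a stable one.

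## IV. Methodology

### A. Early Stopping

**Protocol A.** Start at $x_0=0$. For $t=0,\dots,T-1$, set
$$v_{t+1}=v_t-\nabla_vF(x_t),\qquad w_{t+1}=w_t-\big(\nabla_wF(x_t)+\mathcal N(0,\sigma^2I)\big).$$
The downlink carries only the noisy gradients. Output $x_t$ for a uniformly random $t<T$.

### B. Selection by Depth

Fix $\alpha\in(0,1)$ and put
$$T=\lceil2/\alpha^2\rceil,\qquad r=\lfloor\alpha D\rfloor,\qquad G=\lceil2^T/\alpha\rceil.$$
A *weighting* is a vector $a\in[0,1]^D$ with at most $r$ entries below 1. A *grid weighting* has entries in $\frac1G\mathbb Z$. Let $F_a=\frac1D\sum_ia_if(\cdot;\xi_i)$. Let $x_t(a)=(v_t(a),w_t(a))$ be the iterates of noiseless gradient descent on $F_a$, with unit step and start 0.

Fix an $\alpha$-net $\mathcal W$ of the ball of radius $T+1$ in $\mathbb R^{d_1}$, with $|\mathcal W|\le(9/\alpha^3)^{d_1}$. A grid weighting $a$ *supports* $\bar w\in\mathcal W$ if, for some $t<T$,
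$$\|\nabla F_a(x_t(a))\|\le2\alpha\quad\text{and}\quad\|w_t(a)-\bar w\|\le3\alpha.\tag{1}$$
The *depth* of $\bar w$ is the least size of a set $R\subseteq[D]$ such that no supporter of $\bar w$ vanishes on all of $R$. It is zero exactly when $\bar w$ has no supporter.

**Protocol B.**

1. Run gradient descent for every grid weighting.
2. Sample $\hat w\in\mathcal W$ with probability proportional to $\exp(\epsilon\operatorname{depth}(\hat w)/2)$, and send it to the devices.
3. Set $\hat v=v_t(a)$ for a pair $(a,t)$ satisfying (1) at $\hat w$. If there is none, set $\hat v=0$.

The protocol makes at most $DT(G+1)^D$ queries.

### C. The Hard Loss

The loss drives three stages. A chain of blocks amplifies the individual parts of the records until they dominate their common mean. Classes of records then switch on or off. Finally, the first class that is on writes its members into $w$.

**Parameters.** Let $2\le n\le N$ and $b\le n$ be powers of two, and put
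$$k=\log_2n,\qquad m=n/b,\qquad \Lambda=\ln(NQ),$$
$$\eta=10^{-2},\qquad\gamma=10^{-4},\qquad\tau=\frac{\gamma}{K\sqrt n},\qquad\omega=\frac{2\sqrt2\,D}{n\lfloor1/\epsilon\rfloor}.$$
The absolute constants $K$ and then $C_0$ are fixed in the Appendix.

There are $2n$ *candidates*, arranged in $n$ pairs. They form classes $I_1,\dots,I_m$ of $b$ pairs each. Let $\pi(i)\in[2b]$ be the position of candidate $i$ in its class. Give each class a unit *tag* $\zeta_l$ in dimension $O(\ln 2m)$, with pairwise inner products at most $1/2$. Normalized random sign vectors show that such tags exist.

**Blocks.** Let $L_j=\lceil C_0\Lambda\rceil n^2/2^j$. The head is $v=(v_0,\dots,v_k)$, where subscripts now index blocks. For $j<k$, $v_j\in\mathbb R^{L_j}$. The last block is $v_k=(u_1,\dots,u_m)$ with $u_l\in\mathbb R^{L_k}$. The total dimension is at most $3\lceil C_0\Lambda\rceil n^2$.

The device holds $w=(w',w'')$, with $w'\in\mathbb R^{2b}$ and $w''$ in the tag space. The loss ignores any further coordinates.

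**Random vectors.** For each $j<k$, draw a uniform orthonormal family $\theta^j,g^j_1,\dots,g^j_{2n}$ in $\mathbb R^{L_j}$. For each $l$, draw a uniform orthonormal family $(e_i)_{i\in I_l}$ in the space of $u_l$. All families are independent. Define
$$\psi_i^j=\theta^j+2^{j/2}g_i^j\quad(j<k),\qquad\psi_i^k=\sqrt n\,e_i.$$

**Auxiliary functions.** Let $s(u)=\sqrt{1+\|u\|^2}$ and $\rho(u)=\nabla s(u)=u/s(u)$. Write
$$z_j=\rho(v_j),\qquad y_l=\rho(u_l),\qquad z'=\rho(w'),\qquad z''=\rho(w''),$$
and $\beta_i=\langle y_l,e_i\rangle-\tau$ for $i\in I_l$. We also use:

- the Huber function $H(u)=\max_{\|p\|\le\omega}(\langle p,u\rangle-\|p\|^2/2)$, whose gradient is the projection onto the ball of radius $\omega$;
- $\varphi(a,c)=\int_0^c(a-|t|)_+\,dt$, which vanishes for $a\le0$;
- a fixed smooth $\chi:\mathbb R\to[0,1]$, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$.

Put $\vec\chi=(\chi(\|u_l\|^2))_{l\le m}$. For $A\subseteq[m]$, let $B_A=1-\chi(10\|\vec\chi-\mathbf 1_A\|^2)$.

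**The loss.** For a set $U$ of candidates, define
$$P_j^U=\Big\{(p,q):\ \langle p,\psi_i^j\rangle+\eta\langle q,\psi_i^{j+1}\rangle\le\tfrac14\ \text{ for all }i\in U\Big\},$$
$$V^U=\gamma\sum_{l}s(u_l)-\frac12\sum_{i\in U}(\beta_i)_+^2,$$
$$\Phi^U=\sum_{A\ne\emptyset}B_A\Big[\langle z'',\zeta_{\min A}\rangle+\sum_{i\in U\cap I_{\min A}}\varphi\big(\beta_i,\tfrac14z'_{\pi(i)}\big)\Big],$$
and
$$\begin{aligned}f^U(x;\xi)={}&K\big[H(v_0)-\omega\langle v_0,\xi\rangle+V^U\big]+\gamma\Big[\sum_{0<j<k}s(v_j)+s(w')+s(w'')\Big]\\&-\frac12\sum_{j<k}\operatorname{dist}^2\big((z_j,z_{j+1}),P_j^U\big)-\Phi^U.\end{aligned}\tag{2}$$
Records lie in the unit ball of $\mathbb R^{L_0}$. The hard loss is a rescaling of $f^{[2n]}$. It has the VFL form of [1], with one device, embedding $w$, and vector-valued label $\xi$.

**The dataset.** Choose one candidate from each pair, uniformly and independently. Call the resulting set $S$ the *members*. Each pair has $\lfloor1/\epsilon\rfloor$ positions in the dataset, filled with $\psi_i^0/\sqrt2$ for its member $i$. All other records are 0. Let $F^U$ be the average of $f^U$ over this dataset. Note that $f^{[2n]}$ does not depend on $S$.

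## V. Convergence Analysis

### A. Convergence Guarantees and Discussion

**Theorem V.1.** Let $Z=D\mu/\sqrt{d_1}\ge4$. With $T=\lfloor\frac12\log_2Z\rfloor$ and $\sigma=2^{T+1}/(D\mu)$, the downlink of Protocol A is $\mu$-GDP, and its error is $O(1/\ln Z)$.

**Theorem V.2.** Suppose $\alpha=(24d_1^2\ln N/N)^{1/3}<1$. Then Protocol B is $(\epsilon,0)$-private and has error at most
$$37\alpha^2=O\Big(\big(d_1^2\ln N/N\big)^{2/3}\Big).$$

**Discussion.** Neither bound involves $d_0$. If $\alpha\ge1$, outputting 0 meets the second bound. Protocol A stops before the head becomes too sensitive. Protocol B lets the head be arbitrarily sensitive, and looks for a device model that remains usable after any small set of records is removed.

### B. Proof of Theoretical Results

**Proof of Theorem V.1.** Fix two neighboring datasets and the messages before round $t$. The two runs then share $w_t$. Let $h_t$ be the distance between their heads. Their gradients differ by at most $h_t+2/D$, so $h_{t+1}\le2h_t+2/D$. Since $h_0=0$, message $t$ has sensitivity at most $h_t+2/D\le2^{t+1}/D$. Result III.3 gives $\mu$-GDP.

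Smoothness gives
$$\mathbb EF(x_{t+1})\le\mathbb EF(x_t)-\tfrac12\mathbb E\|\nabla F(x_t)\|^2+\tfrac12d_1\sigma^2.$$
Summing over $t$,
$$\mathbb E\|\nabla F(\hat x)\|^2\le2/T+d_1\sigma^2.\tag{3}$$
Finally, $d_1\sigma^2=4^{T+1}/Z^2\le4/Z$. ∎

The second theorem rests on the existence of a deep point.

**Lemma V.3.** Some $\bar w\in\mathcal W$ has depth at least $\alpha^3D/(6d_1)$.

*Proof.* We first record two facts about a weighting $a$.

- The descent inequality gives $\sum_{t<T}\|\nabla F_a(x_t(a))\|^2\le2$. Hence some $t<T$ has gradient norm at most $\alpha$. Also $\|x_t(a)\|\le T$.
- Round $a$ down to a grid weighting $a'$. This preserves zeros and ones. The recursion in the preceding proof gives $\|x_t(a)-x_t(a')\|\le(2^t-1)/G$. So the iterates of the two runs, and their gradients, differ by at most $\alpha$.

Let $h=\lfloor r/(T(d_1+1))\rfloor$, and suppose that every depth is at most $h$.

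Take the barycentric subdivision of a locally finite triangulation of $\mathbb R^{d_1}$ with mesh at most $\alpha$. Color each vertex by the dimension of the face whose barycenter it is. There are $d_1+1$ colors, and the vertices of each simplex have distinct colors. Let $\lambda_p$ be the continuous barycentric coordinate of vertex $p$. At any point, at most one $\lambda_p$ of each color is positive.

For each vertex with $\|p\|\le T+1$, choose $\bar w_p\in\mathcal W$ within distance $\alpha$. By our supposition, there is a set $R_p$ of exactly $h$ indices on which no supporter of $\bar w_p$ vanishes.

For $y\in\mathbb S^r$ and $i\in[D]$, put $\ell_i(y)=\sum_{j=0}^ry_ji^j$. A nonzero polynomial of degree at most $r$ has at most $r$ roots. Therefore the $(r+1)$-th smallest of the numbers $|\ell_i(y)|$, denoted $\ell_*(y)$, is positive. Define
$$a_i(y)=\min\{1,\,|\ell_i(y)|/\ell_*(y)\}.$$
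Then $a=a(y)$ is a weighting, and it is a continuous even function of $y$.

For each $t<T$ and each color $c$, consider
$$\big(2\alpha-\|\nabla F_a(x_t(a))\|\big)_+\sum_{p\text{ of color }c}\lambda_p(w_t(a))\,\big(\ell_i(y)\big)_{i\in R_p}\ \in\mathbb R^h.$$
Together these vectors form a continuous odd map on $\mathbb S^r$ with $T(d_1+1)h\le r$ coordinates. By Result III.5, it has a zero $y$.

At this zero, choose $t$ with gradient norm at most $\alpha$, and $p$ with $\lambda_p(w_t(a))>0$. Only $p$ contributes to its color, so $\ell_i(y)=0$ for all $i\in R_p$. Thus $a$ and its rounding $a'$ vanish on $R_p$. By the second fact, $a'$ satisfies (1) at $\bar w_p$. This contradicts the choice of $R_p$.

Hence some depth is at least
$$h+1\ge\frac{r+1}{T(d_1+1)}\ge\frac{\alpha^3D}{6d_1}.\qquad∎$$

**Proof of Theorem V.2.** Suppose two datasets differ at index $i$. A weighting with $a_i=0$ has the same run on both. If $R$ witnesses the depth of $\bar w$ for one dataset, then no supporter for the other dataset vanishes on $R\cup\{i\}$. Depth therefore has sensitivity 1, and Result III.4 gives privacy.

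Since $|\mathcal W|\le N^{d_1}$, Lemma V.3 bounds the probability of selecting a point of depth zero by
$$N^{d_1}\exp\big(-\alpha^3N/(12d_1)\big)=N^{-d_1}\le\alpha^2.$$
In that case we use $\|\nabla F\|\le1$. Otherwise (1), smoothness and $\|\nabla F-\nabla F_a\|\le r/D\le\alpha$ give $\|\nabla F(\hat x)\|\le6\alpha$. ∎

## VI. Privacy Lower Bound

### A. Lower Bound and Discussion

**Theorem VI.1.** There are absolute constants $c,C>0$ with the following property. If $d_1\ge C\ln N$ and $d_0\ge C\ln(NQ)$, then, for records in a suitable Euclidean unit ball, every $(\epsilon,\delta)$-private $Q$-query protocol has error at least
$$c\,\min\left\{\Big(\frac{d_1}N\Big)^{2/3},\ \frac1{\ln N},\ \frac{d_0}{N^2\ln(NQ)}\right\}.$$

Letting $d_0$ grow and applying Theorems V.1 and V.2 gives the optimal rates.

**Corollary VI.2.**

1. If $C\ln N\le d_1\le(\ln N)^{O(1)}$, then $\mathcal R=\tilde\Theta(N^{-2/3})$. This includes $\delta=0$.
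2. If $d_1\ge N$ and $d_1\ln(1/\delta)\le N^{1.99}$, then $\mathcal R=\Theta(1/\ln N)$. Any fixed exponent below 2 may replace 1.99.

**Discussion.** The hard datasets differ only in their labels, and a device's final model is a function of its view. The theorem therefore covers every protocol that accesses the loss through queries and keeps the devices' view label-private. It allows zeroth-order or first-order feedback and any schedule.

Fix $\epsilon$ and take $\delta=1/(10D)$. A head-independent version of the bound in [1] would be $\tilde O(\sqrt{d_1}/N)$. Theorem VI.1 exceeds this by a power of $N$ throughout $C\ln N\le d_1\le N^{1.99}$.

The theorem also bears on the privacy proof of [1], which computes each round's sensitivity with the head fixed. For a head trained without noise, this omits the indirect effect described in Sec. III-C. Already for full-batch descent, no polynomial increase in noise covers that effect. Indeed, take $d_1=\lceil N^{3/2}\rceil$, $d_0=\lceil N^3\rceil$ and $T=\lceil4\ln N/c\rceil$, with $N$ large. If Protocol A is private, then (3) and Theorem VI.1 force $d_1\sigma^2\ge c/(2\ln N)$. This means $\sigma\ge e^{\Omega(T)}/N$.

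### B. Proof of the Lower Bound

The proof uses three lemmas, proved in the Appendix. Put $\Gamma=\omega^2+k+m$. The first lemma controls the rescaling.

**Lemma VI.3 (Regularity).** There is an absolute constant $C_2$ such that, for every $U$, the loss $f^U(\sqrt\Gamma\,x;\xi)/(C_2\Gamma)$ satisfies Assumption III.1.

The second says that queries do not detect non-members.

**Lemma VI.4 (Secrecy).** Condition on $S$ and on all $\psi_i^j$ with $i\in S$, and fix $x$. With probability at least $1-\frac1{100(Q+1)}$, the functions $f^{[2n]}(\cdot;\xi)$ and $f^S(\cdot;\xi)$ agree near $x$ for every $\xi$.

Define a *decoder* that sees only $w$. It picks the class $l$ maximizing $\langle z'',\zeta_l\rangle$. It then names $i\in I_l$ with probability proportional to $(z'_{\pi(i)})^2$. Ties and the case $z'=0$ are resolved by a fixed rule.

**Lemma VI.5 (Tracing).** If $\|\nabla F^S(x)\|\le\eta\gamma$, the decoder names a member with probability at least $0.999$.

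**Proof of Theorem VI.1.** Give the protocol the rescaled $f^{[2n]}$ and the random dataset. We describe its queries and output in the coordinates of (2). Let $\hat\imath$ be the candidate named by the decoder, and let $p_*$ be the probability that $\|\nabla F^{[2n]}(\hat x)\|\le\eta\gamma$.

Consider a second run, with the same coins and dataset but with oracle $f^S$. Its queries and output are determined by the coins, $S$ and the members' vectors. Apply Lemma VI.4 to these $Q+1$ points. With probability at least $0.99$, the losses agree near all of them. On this event the two runs coincide, by induction on the queries, and $\nabla F^{[2n]}(\hat x)=\nabla F^S(\hat x)$. Lemma VI.5 gives
$$\Pr(\hat\imath\in S)\ge0.999\,(p_*-0.01).\tag{4}$$

Now fix all the random vectors, which fixes the loss. Exchanging a member with its partner changes $\lfloor1/\epsilon\rfloor$ records. Group privacy gives, for each candidate $i$,
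$$\Pr(\hat\imath=i\mid i\in S)\le e\Pr(\hat\imath=i\mid i\notin S)+e\lfloor1/\epsilon\rfloor\delta.$$
Multiply by $1/2$ and sum over the $2n$ candidates. Since $n\lfloor1/\epsilon\rfloor\delta\le1/10$,
$$\Pr(\hat\imath\in S)\le e\Pr(\hat\imath\notin S)+e/10.$$
Hence $\Pr(\hat\imath\in S)<0.81$. Averaging over the vectors and using (4) gives $p_*<5/6$. After rescaling, some fixed instance therefore has error $\Omega(1/\Gamma)$.

It remains to choose the parameters. Let $n$, and then $b$, be the largest powers of two with
$$n\le\min\Big\{N,\ (N^2d_1)^{1/3},\ \sqrt{d_0/(3\lceil C_0\Lambda\rceil)}\Big\},\qquad b\le\min\{n,\,d_1/4\}.$$
For large $C$, we have $n\ge2$, and the construction fits in dimensions $d_0$ and $d_1$. Moreover, $\omega\le4\sqrt2N/n$ and $m\le1+8n/d_1$. Therefore
$$\Gamma=O\big((N/d_1)^{2/3}+\ln N+N^2\Lambda/d_0\big).\qquad∎$$

## VII. Conclusion and Future Work

We determined the best head-independent rate for private nonconvex VFL in two regimes. It is $\tilde\Theta(N^{-2/3})$ for small device models and $\Theta(1/\ln N)$ for large ones.

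Three questions remain open. Between the two regimes, our lower bound involves $d_1$ where our upper bound involves $d_1^2$. We do not know whether polynomially many queries suffice for the rate of Protocol B. Finally, our lower bound uses oracle access to the loss and high-dimensional labels. It does not cover algorithms that are given a full description of the loss.

## References

[1] J. Zhang, E. Chen, D.-J. Han, C. Liu, and C. G. Brinton, "Communication-efficient and differentially private vertical federated learning with zeroth-order optimization," arXiv:2502.20565.

[2] A. Lowy and D. Liu, "Differentially private bilevel optimization: Efficient algorithms with near-optimal rates," *NeurIPS*, 2025.

[3] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah, "Faster rates of convergence to stationary points in differentially private optimization," *ICML*, 2023.

[4] G. Kornowski, "Differentially private bilevel optimization," arXiv:2409.19800.

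[5] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang, "On convex optimization with semi-sensitive features," *COLT*, 2024.

[6] M. S. M. S. Annamalai, "It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss," arXiv:2407.06496.

[7] J. Fang, W. Dong, and K. Yi, "Shifted inverse: A general mechanism for monotonic functions under user differential privacy," *CCS*, 2022.

[8] E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke, "Privately evaluating untrusted black-box functions," arXiv:2503.19268.

[9] G. F. Steinke and T. Steinke, "Privately estimating black-box statistics," arXiv:2510.00322.

[10] A. Beimel, S. Moran, K. Nissim, and U. Stemmer, "Private center points and learning of halfspaces," *COLT*, 2019.

[11] R. N. Karasev, "A topological central point theorem," *Topology Appl.*, 2012.

[12] M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," *ICML*, 2016.

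[13] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," *STOC*, 2014.

[14] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[15] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *J. R. Stat. Soc. B*, 2022.

[16] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

[17] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.

## Appendix

### A. Preliminaries

The map $\rho$ takes values in the open unit ball. Its Jacobian is
$$J(u)=\big(I-\rho(u)\rho(u)^\top\big)/s(u).$$
This matrix is $O(1)$-Lipschitz in $u$, has eigenvalues in $[s^{-3},s^{-1}]$, and satisfies $J\rho=\rho/s^3$. Applying $J^{-1}$ to $\gamma\rho-Jp$ gives, for every vector $p$,
$$\Big\|\rho(u)-\frac{p}{\gamma s(u)^3}\Big\|\le\frac{\|\gamma\rho(u)-J(u)p\|}{\gamma}.\tag{5}$$

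Call $u$ *aligned* with a closed convex cone if $s(u)\ge2$ and $\rho(u)$ is within distance $\eta$ of the cone. Then $\|\rho(u)\|^2\ge3/4$, so the projection of $\rho(u)$ onto the cone has norm at least $0.86$.

**Fact A.1.** If $p$ lies in a cone, $\|p\|\ge20\gamma$, and $\|\gamma\rho(u)-J(u)p\|\le\eta\gamma$, then $u$ is aligned with that cone.

Indeed, (5) gives the distance bound, and also $20/s(u)^3\le1+\eta$.

Write $\Psi_jc=\sum_ic_i\psi_i^j$. For $c\ge0$ supported on $S$,
$$\|\Psi_jc\|^2=\|c\|_1^2+2^j\|c\|_2^2\quad(j<k),\qquad\|\Psi_kc\|^2=n\|c\|_2^2.$$
Since $\|c\|_1^2\le n\|c\|_2^2$, for every $j<k$ we obtain
$$\|c\|_1\le\|\Psi_jc\|,\qquad\tfrac12\|\Psi_jc\|\le\|\Psi_{j+1}c\|\le2\|\Psi_jc\|.\tag{6}$$
The mean $\bar\psi^j=\frac1n\sum_{i\in S}\psi_i^j$ satisfies $1\le\|\bar\psi^j\|^2\le3/2$ for all $j\le k$.

### B. Proof of Lemma VI.3

Call a function *tame* if its value, its gradient and the Lipschitz constant of its gradient are bounded by absolute constants. A product of two tame functions is tame. A tame function on a product of at most three unit balls stays tame when each argument is composed with $\rho$.

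Call the $j$-th squared-distance term of (2) the $j$-th *link*. The function $\frac12\operatorname{dist}^2(\cdot,P_j^U)$ has a 1-Lipschitz gradient, and $0\in P_j^U$. So each link is tame. The even links use disjoint blocks, as do the odd links. Their sum is thus $O(1)$-smooth and $O(\sqrt k)$-Lipschitz. The same holds for the sum of the terms $s(\cdot)$ in the second bracket of (2). Since $V^U$ separates over classes, it is $O(1)$-smooth and $O(\sqrt m)$-Lipschitz.

The partial derivatives of $\varphi(a,c)$ are $\operatorname{sign}(c)\min\{|c|,a_+\}$ and $(a-|c|)_+$. Both are Lipschitz and at most $a_+$ in absolute value, and $|\varphi|\le a_+^2/2$. The $e_i$ are orthonormal and $\sum_{i\in I_l}(\beta_i)_+^2\le1$. Hence each bracket in $\Phi^U$ is tame.

On the support of $B_A$, we have $\|\vec\chi-\mathbf 1_A\|^2\le1/5$. There this squared norm has a bounded gradient and a block-diagonal Hessian with bounded blocks. So $B_A$ is tame. The supports of different $B_A$ are disjoint closed sets, so $\Phi^U$ is locally a single tame term. Thus $\Phi^U$ is tame.

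In particular, $\|\nabla\Phi^U\|\le C_1$ for an absolute constant $C_1$ that does not depend on $\tau\ge0$. We fix
$$K=(C_1+2)/(\eta\gamma).$$

Finally, $H(v_0)-\omega\langle v_0,\xi\rangle$ is 1-smooth, $2\omega$-Lipschitz and at least $-\omega^2/2$. Since $s\ge s(0)$,
$$f^U(0;\xi)-\inf_x f^U(x;\xi)\le K\omega^2/2+Km/2+k+O(1).$$
So $f^U$ is $O(1)$-smooth and $O(\sqrt\Gamma)$-Lipschitz, with initial gap $O(\Gamma)$. Rescaling proves the lemma. ∎

### C. Proof of Lemma VI.4

Put $\kappa_j=n/(n+2^j)$ for $j<k$, and $\kappa_k=0$. For a non-member $i$, write
$$\psi_i^j=\kappa_j\bar\psi^j+r_i^j.$$
Taking inner products shows that $r_i^j$ is orthogonal to all members' vectors, and that it has a fixed squared norm of at most $2^{j+1}$.

By rotation invariance, its conditional direction is uniform in a subspace of dimension at least $L_j-n\ge L_j/2$. For $j=k$, this subspace lies in the block of the class of $i$. A coordinate of a uniform unit vector in dimension $L$ is at least $t>0$ with probability at most $e^{-Lt^2/2}$. Hence, for any fixed $p$ with $\|p\|\le\sqrt2$,
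$$\Pr\Big(\langle p,r_i^j\rangle\ge\frac\gamma K\cdot\frac{2^j}n\Big)\le\exp\Big(-\frac{C_0\Lambda\gamma^2}{16K^2}\Big)=(NQ)^{-10},\tag{7}$$
where we fix $C_0=160K^2/\gamma^2$.

Let $(p_j,q_j)$ be the projection of $(z_j,z_{j+1})$ onto $P_j^S$. It is fixed under our conditioning and has norm at most $\sqrt2$. For each non-member $i\in I_l$, apply (7) to $\langle p_j,r_i^j\rangle$ and $\langle q_j,r_i^{j+1}\rangle$ for all $j<k$, and to $\langle y_l,r_i^k\rangle$. There are at most $3N^2$ events, with total probability at most $\frac1{100(Q+1)}$. Suppose that none occurs.

Since $r_i^k=\sqrt n\,e_i$, every non-member has $\beta_i<0$. Its terms in $V^{[2n]}$ and $\Phi^{[2n]}$ therefore vanish near $x$.

Next fix $j<k$, and put
$$\nu=2^j/n,\qquad X=\langle p_j,\bar\psi^j\rangle,\qquad Y=\eta\langle q_j,\bar\psi^{j+1}\rangle.$$
Averaging the members' constraints gives $X+Y\le1/4$. Also $|Y|\le2\eta$, $1-\kappa_j\ge2\nu/3$ and $|\kappa_{j+1}-\kappa_j|\le2\nu$. At $(p_j,q_j)$, the left side of a non-member's constraint is thus at most
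$$\kappa_j(X+Y)+(\kappa_{j+1}-\kappa_j)Y+2\gamma\nu\le\tfrac14-\tfrac\nu6+4\eta\nu+2\gamma\nu<\tfrac14.$$
Projection is continuous, so these strict inequalities persist near $x$. There the projection onto $P_j^S$ lies in the smaller set $P_j^{[2n]}$, and the two distances agree. ∎

### D. Proof of Lemma VI.5

Let $\mathcal C_j$ be the cone generated by $\{\psi_i^j:i\in S\}$. We omit the superscript $S$.

**Step 1: $v_0$ is aligned with $\mathcal C_0$.** The mean record is $2\bar\psi^0/\omega$, and the first link has gradient norm at most $\sqrt2$. Hence
$$\|\nabla H(v_0)-2\bar\psi^0\|\le2/K\le\eta.$$
Since $2\|\bar\psi^0\|+\eta<2\sqrt2\le\omega$, we have $\nabla H(v_0)=v_0$. So $\|v_0\|\ge1.99$, and $v_0$ is within $\eta$ of $\mathcal C_0$. Alignment follows.

**Step 2: alignment propagates along the chain.** Suppose $v_j$ is aligned with $\mathcal C_j$, where $j<k$. Choose a unit vector $\Psi_jc^\circ\in\mathcal C_j$ with $\langle z_j,\Psi_jc^\circ\rangle\ge0.86$. By (6), the functional
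$$(p,q)\mapsto\langle p,\Psi_jc^\circ\rangle+\eta\langle q,\Psi_{j+1}c^\circ\rangle$$
has norm at most $1.01$. It is at most $1/4$ on $P_j$ and at least $0.84$ at $(z_j,z_{j+1})$. The distance from this point to $P_j$ therefore exceeds $1/2$.

The gradient of $\frac12\operatorname{dist}^2(\cdot,P_j)$ has norm equal to this distance, and it lies in a normal cone of $P_j$. It thus equals $(\Psi_jc,\eta\Psi_{j+1}c)$ for some $c\ge0$ supported on $S$. By (6),
$$20\gamma\le\|\eta\Psi_{j+1}c\|\le\sqrt2.\tag{8}$$

If $j+1<k$, then $\nabla_{v_{j+1}}F=\gamma z_{j+1}-J(v_{j+1})p$. Here $p=\Psi_{j+1}(\eta c+c')$, where $c'\ge0$ comes from the next link. The vectors $\psi_i^{j+1}$ have nonnegative inner products, so $\|p\|\ge20\gamma$. By Fact A.1, $v_{j+1}$ is aligned with $\mathcal C_{j+1}$.

By induction, (8) holds for the last link. Thus
$$\nabla_{v_k}F=K\nabla V-J(v_k)q-\nabla_{v_k}\Phi,\qquad q\in\mathcal C_k,\quad20\gamma\le\|q\|\le\sqrt2.\tag{9}$$

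**Step 3: each class is aligned or nearly zero.** By (9) and the choice of $K$, $\|\nabla V\|\le\eta\gamma$. We have
$$\nabla_{u_l}V=\gamma y_l-J(u_l)p_l,\qquad p_l=\sum_{i\in S\cap I_l}(\beta_i)_+e_i.$$
Put $\eta_l=\|\nabla_{u_l}V\|/\gamma$, so that $\sum_l\eta_l^2\le\eta^2$. By (5), $y_l$ is within $\eta_l$ of the cone generated by $\{e_i:i\in S\cap I_l\}$. Let $A=\{l:s(u_l)\ge2\}$. For $l\in A$, the block $u_l$ is aligned with this cone.

The projection of $y_l$ onto the cone is within $\tau\sqrt b$ of $p_l$. Hence $\|p_l\|\ge\|y_l\|-\eta_l-\tau\sqrt b$. For $l\notin A$, (5) also gives $2\|p_l\|\le\|y_l\|+\eta_l$. Together these give $\|y_l\|\le3\eta_l+2\tau\sqrt b$. Since $\|u_l\|\le2\|y_l\|$ for such $l$,
$$\Big(\sum_{l\notin A}\|u_l\|^2\Big)^{1/2}\le6\eta+4\tau\sqrt n\le0.07.\tag{10}$$
In particular, $\vec\chi=\mathbf 1_A$ near $x$.

**Step 4: $A$ is nonempty.** Suppose otherwise. Then $\Phi=0$ near $x$, and $\|v_k\|\le0.07$ by (10). For $i\in S\cap I_l$ and $a=\langle y_l,e_i\rangle$,
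$$\langle\nabla V,e_i\rangle=\Big(\gamma+\frac{\langle y_l,p_l\rangle}{s(u_l)}\Big)a-\frac{(a-\tau)_+}{s(u_l)}\le\frac{a_+-(a-\tau)_+}2\le\frac\tau2.$$
Here we used $0\le\langle y_l,p_l\rangle\le\|y_l\|^2\le0.005$ and $s(u_l)<2$.

The unit vector $q/\|q\|$ is a nonnegative combination of the members' $e_i$, with coefficients summing to at most $\sqrt n$. Therefore (9) gives
$$\Big\langle\nabla_{v_k}F,\frac q{\|q\|}\Big\rangle\le\frac{K\tau\sqrt n}2-\frac{\|q\|}{s(v_k)^3}\le\frac\gamma2-10\gamma.$$
This contradicts $\|\nabla F\|\le\eta\gamma$.

**Step 5: the device model names a member.** Let $l=\min A$. Near $x$, we have $B_A=1$, and all other terms of $\Phi$ vanish. Hence
$$\nabla_{w''}F=\gamma z''-J(w'')\zeta_l.$$
By Fact A.1, $w''$ is aligned with the ray of $\zeta_l$. So $\langle z'',\zeta_l\rangle\ge0.86$, while every other tag has inner product at most $\frac12\langle z'',\zeta_l\rangle+\eta$. The decoder picks class $l$.

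Similarly, $\nabla_{w'}F=\gamma z'-J(w')p$, where
$$p_{\pi(i)}=\tfrac14\big(\beta_i-\tfrac14|z'_{\pi(i)}|\big)_+\quad\text{for }i\in S\cap I_l,$$
and the other coordinates of $p$ are zero. Because $u_l$ is aligned,
$$\|p\|\ge\tfrac14\big(0.86-\tau\sqrt b-\tfrac14\big)\ge20\gamma.$$
By Fact A.1, $w'$ is aligned with the cone of the members' coordinates. The non-members' coordinates of $z'$ thus have squared norm at most $\eta^2$, whereas $\|z'\|^2\ge3/4$. The decoder names a non-member with probability at most $4\eta^2/3<0.001$. ∎
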